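# Inference-Based Quantum Sensing without Known Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum sensor can be used only after its response to the parameter $\theta$ has been calibrated. For an $n$-qubit probe, inference-based sensing does this from $2n+1$ known parameters, which presupposes a reference as precise as the sensor. We ask what can be done when none of the training parameters is known. We find the exact number of unknown parameters that generically determine both the response and their own values, up to origin and sign. It is $4n+2$ for two observables and falls to $2n+3$ as observables are added. For every sensor in an $n$-independent neighborhood of the GHZ interferometer, $O(n)$ unknown parameters, measured with $O(\log^3(n)/\delta^2)$ shots each, are all recovered to within $\delta/n$. We characterize the responses whose Fisher information keeps Heisenberg scaling without a reference. Every sensor loses at least half of its information in the worst direction, and the GHZ interferometer loses exactly half. Finally, with imperfect readout, certifying the calibration of a separable probe takes exponentially many shots, even at constant accuracy.

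---

*Introduction.* Entanglement allows an $n$-qubit probe to resolve a parameter with an uncertainty of order $1/n$, the Heisenberg limit of Quantum Sensing (QS) [1]. To benefit from this, one must know how the measured signal depends on the parameter. Huerta Alderete *et al.* [2] showed that, whatever the state preparation and measurement, this response is a trigonometric polynomial of degree $n$. Their scheme learns it from $2n+1$ known parameters, with $O(\log^3(n)/\delta^2)$ shots per parameter for a uniform error $\delta$.

Those parameters must themselves be known to about $\delta/n$, which is the precision the sensor is meant to deliver. Recent learning-based schemes also train on known phases [3]. The best available sensor has no such reference. Can it be calibrated on parameters that nobody knows?

For $n=1$ the answer is classical. Two quadratures trace an ellipse, and fitting it recovers the phases [4–6]. Self-calibrating tomography likewise recovers an unknown rotation angle [7]. Phase-shifting interferometry has algorithms for unknown phase steps, some of which allow higher harmonics [8,9]. An entire, exactly known trigonometric curve has essentially at most one simple trigonometric parametrization [10]. Other methods use side information, such as the distribution or functional form of the unknown locations [11,12], or exact integer multiples of one rotation [13]. We know of no sharp finite-data threshold for general $n$, and of no error bound that is uniform in $n$.

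Here we provide both, and show that the degree bound can replace the reference. A nonlinear distortion of the $\theta$ axis shifts some of the response to frequencies above $n$, which $n$ qubits cannot produce. The distortion is therefore visible when the probe uses the top of the available band, and this requires entanglement.

*Results.* We work in the setting of Ref. [2], with $m$ observables. A probe state $\rho$ undergoes

$$\mathcal S_\theta(\rho)=e^{-i\theta H/2}\rho\,e^{i\theta H/2},\qquad H=\sum_{j=1}^n h_j,$$

where the $h_j$ are commuting Hermitian operators with $h_j^2=1$. It then passes through a channel $\mathcal D$. The responses are

$$R_a(\theta)=\mathrm{Tr}[\mathcal D\circ\mathcal S_\theta(\rho)\,O_a],\qquad \|O_a\|_\infty\le1,\quad a=1,\dots,m .$$

A shot is one use of the two-outcome measurement $(1\pm O_a)/2$. By Theorem 1 of Ref. [2], each $R_a$ lies in the space $\mathcal T_n$ of real trigonometric polynomials of degree at most $n$. We write

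$$\mathbf R(\theta)=(R_1,\dots,R_m)=\sum_{|s|\le n}\mathbf c_se^{is\theta}.$$

We know $n$, but not $\rho$, $\mathcal D$, the $O_a$, or the training parameters $\theta_1,\dots,\theta_K$. A bound of this kind on the generator also underlies the theory of spin-bounded correlations [14]. The substitution $\theta\mapsto\pm\theta+\tau$ can be absorbed into $\mathbf R$, and we call it a change of gauge. We first count the parameters needed when the data are exact.

**Theorem 1.** *For $m\ge2$ let*

$$K_*=\max\Big\{2n+3,\ \ 2n+2+\Big\lfloor\frac{2n}{m-1}\Big\rfloor\Big\},$$

*except that $K_*=5$ for $(n,m)=(1,2)$. If $K\ge K_*$, then for almost every $\mathbf R\in\mathcal T_n^m$ and almost every $\theta_1,\dots,\theta_K$, the values $\mathbf R(\theta_k)$ determine $\mathbf R$ and all the $\theta_k$ (mod $2\pi$) up to gauge. If $K<K_*$, or if $m=1$, uniqueness fails on a set of positive measure, even among the responses of physical sensors.*

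With $m\ge n+2$ observables, giving up the reference thus costs only two more training parameters than in Ref. [2]. All proofs are in the Supplemental Material (SM).

To treat finite sampling we take two observables and set $Z=R_1+iR_2$. We call $Z$ *$\kappa$-regular* if it winds $n$ times around the origin in one period and

$$|Z(\theta)|\ge\kappa,\qquad \partial_\theta\arg Z(\theta)\ge\kappa n\qquad\text{for all }\theta .$$

That is, the sensor shows $n$ fringes, and neither their contrast nor their rate collapses. The fringes may be distorted and may all differ from one another.

We call real numbers $\theta_1,\dots,\theta_K$ a *$\Delta$-sweep* if $|\theta_{k+1}-\theta_k|\le\Delta$ and $\max_k\theta_k-\min_k\theta_k\ge2\pi$. The sweep is *closed* if $\theta_K=\theta_1+2\pi$. The steps are unknown and need not be equal or of the same sign. An uncalibrated control, or a slow drift of the signal itself, produces such a sweep.

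**Theorem 2.** *For each $\kappa>0$ there are $c,C>0$, independent of $n$, such that the following holds. Let $Z,\widetilde Z$ be complex trigonometric polynomials of degree at most $n$ and modulus at most $2$, with $Z$ $\kappa$-regular. Let $(\theta_k)$ and $(\widetilde\theta_k)$ be $\Delta$-sweeps with $\Delta\le c/n$. Assume either that $\widetilde Z$ winds $n$ times or that both sweeps are closed. If $|Z(\theta_k)-\widetilde Z(\widetilde\theta_k)|\le\varepsilon\le c$ for all $k$, then for some $\tau$*

$$\max_k|\theta_k-\widetilde\theta_k-\tau|\le\frac{C\varepsilon\log(2n)}{n},\qquad \max_t|\widetilde Z(t)-Z(t+\tau)|\le C\varepsilon\log(2n).$$

The second bound has the order obtained in Ref. [2] for known parameters. The statement is global, since the two sweeps are not assumed to be close.

Let $Y_k$ be the estimate of $Z(\theta_k)$ from $N$ shots per observable, and let $\varepsilon_N=2\sqrt{\log(4K/\alpha)/N}$ for a failure probability $\alpha$. A *fit* consists of a polynomial $\widetilde Z$ as above that winds $n$ times and a $\Delta$-sweep $(\widetilde\theta_k)$, such that $|\widetilde Z(\widetilde\theta_k)-Y_k|\le\varepsilon_N$ for all $k$.

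**Corollary 1.** *Let a $\kappa$-regular sensor be measured on an unknown $\Delta$-sweep with $\Delta\le c/n$. If $\delta\le1$ and $N\ge C\log^2(2n)\log(4K/\alpha)/\delta^2$, then with probability at least $1-\alpha$ a fit exists, and every fit gives all the parameters to within $\delta/n$ and the response to within $\delta$, up to a common shift.*

For $K=O(n)$ this is $N=O(\log^3(n)/\delta^2)$. Calibration and sensing need not be separate stages, because a parameter of interest can be one of the $\theta_k$.

Finding a fit is a nonconvex problem. With a somewhat finer sweep there is an explicit estimator. Form the points $A_k=(in)^{-1}\log Y_k$, unwrapping the argument along the sweep. Join the points $A_k+2\pi\mathbb Z$ in order of their real parts, breaking ties by imaginary part. Let $\widehat W$ map the lower half-plane conformally onto the region below this polygon, with $\widehat W(\zeta+2\pi)=\widehat W(\zeta)+2\pi$, and set $\widehat\theta_k=\widehat W^{-1}(A_k)$.

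**Corollary 2.** *Let $Z$ be $\kappa$-regular, let $(\theta_k)$ be a $\Delta$-sweep, and let $|Y_k-Z(\theta_k)|\le\varepsilon$ for all $k$. If $\varepsilon'=\varepsilon+(n\Delta)^2$ is below a constant depending on $\kappa$, then for some $\tau$*

$$\max_k|\theta_k-\widehat\theta_k-\tau|\le\frac{C\varepsilon'}{n}\log\frac{2n}{\varepsilon'} .$$

In other words, the parameter is $2\pi$ times the harmonic measure along the unwound data curve. It is obtained by solving a linear Laplace problem.

We next ask how much information the missing reference costs, for an arbitrary response and any $m$. Suppose that each shot has Gaussian noise of unit variance. With $\mathbf R\in\mathcal T_n^m$ as a nuisance parameter, the Fisher information for a displacement $u\in\mathbb R^K$ of the parameters is $NJ(u)$, where

$$J(u)=\min_{\mathbf D\in\mathcal T_n^m}\sum_k|u_k\mathbf R'(\theta_k)+\mathbf D(\theta_k)|^2 .$$

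For two-outcome shots with $|R_a|\le1-\eta$, the information lies between $NJ$ and $NJ/\eta$. Let $J_{\min}$ be the minimum of $J$ over unit vectors with $\sum_ku_k=0$. Then $1/(NJ_{\min})$ is the worst Cramér–Rao variance of a normalized, shift-invariant combination of the parameters. Define a vector polynomial $\mathbf g$ and two numbers by

$$\mathbf g(e^{i\theta})=e^{in\theta}\mathbf R'(\theta),\qquad \mu=\min_{|z|\le1}|\mathbf g(z)|,\qquad M=\max_\theta|\mathbf R'(\theta)| .\tag{1}$$

**Theorem 3.** *Let $\mathbf R$ be nonconstant, and let the true, unknown parameters be $K\ge4n+1$ equally spaced points of the circle. For an absolute constant $c>0$,*

$$c\,\mu^2(\mu/M)^8\le J_{\min}\le\frac{K}{K-1}\,\mu^2 .$$

*Moreover,*

$$J_{\min}\le n^2|\mathbf c_n|^2\le\frac12\int_0^{2\pi}|\mathbf R'(\theta)|^2\frac{d\theta}{2\pi},\tag{2}$$

*with equality throughout (2) for $\mathbf R=\nu(\cos n\theta,\sin n\theta)$.*

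A calibrated sensor has information $|\mathbf R'|^2$, which is $|\mathbf g|^2$ on the unit circle. An uncalibrated one is limited by the minimum of $|\mathbf g|^2$ over the whole disk. Bernstein's inequality gives $M\le n\sqrt m$. Hence, for fixed $m$, Heisenberg scaling $J_{\min}=\Omega(n^2)$ holds if and only if $\mu=\Omega(n)$.

Finally, we consider calibration with no promise about the sensor. A procedure is given the control settings of a closed sweep and may distribute its shots adaptively. It then either abstains or reports all the distances $|\theta_j-\theta_k|$. It *succeeds* if every reported distance is within $1/4$ of the truth. It is *$\Delta$-sound* if, for every $n$-qubit sensor and every closed $\Delta$-sweep, it makes an unsuccessful report with probability at most $1/3$.

Theorem 2 supplies a sound procedure for $\Delta\le c/n$: report a $\kappa$-regular fit with a closed sweep if there is one, and abstain otherwise. Here the fit plays the role of $Z$, and the arbitrary true response that of $\widetilde Z$. On regular sensors and sweeps of $O(n)$ points, it succeeds with $O(n\log^3n)$ shots in total. Weakly entangled probes admit nothing comparable.

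**Theorem 4.** *Let $H=\sum_j\sigma^z_j$, and let $\rho$ be a mixture of products of states on at most $\ell$ qubits each. Suppose that $|R_a|\le1-\eta$ for all $a$, and that*

$$\beta=\frac{32\ell}{\eta}\exp\Big(-\frac{\eta^2n}{32\ell}\Big)\le\frac\eta2 .$$

*Then another $n$-qubit sensor satisfies $|\widetilde R_a(t)-R_a(t+\frac12\sin t)|\le\beta$ for all $t$ and $a$. Consequently, on any closed $\Delta$-sweep with $\Delta\le1/2$, a $2\Delta$-sound procedure needs at least $2/(3\beta)$ shots to succeed with probability $2/3$.*

The condition $|R_a|\le1-\eta$ holds whenever the outcome is flipped with probability $\eta/2$. For fixed $\eta$, separable probes therefore need $e^{\Omega(n)}$ shots, and a polynomial number of shots requires entanglement depth $\Omega(n/\log n)$.

*Examples.* Consider magnetometry, $H=\sum_j\sigma_j^z$. A Greenberger–Horne–Zeilinger (GHZ) probe of visibility $\nu$, read out with two parity observables in quadrature, has $Z=\nu e^{in\theta}$. Allow any preparation and measurement errors for which $|Z-\nu e^{in\theta}|\le\nu/2$ everywhere. Bernstein's inequality gives $Z'/(inZ)=(1+x)/(1+y)$ with $|x|,|y|\le1/2$. This ratio has modulus at least $1/3$ and argument at most $\pi/3$ in absolute value. So the sensor is $\kappa$-regular with $\kappa=\min\{\nu/2,1/6\}$. The usual estimate $\arg Z/n$ can be biased by as much as $\pi/(6n)$, however many shots are taken. Corollary 1 removes this bias without a reference.

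High sensitivity alone does not suffice. Only the two extreme eigenvectors of $H$ contribute to $\mathbf c_n$, so Eq. (2) gives

$$J_{\min}\le mn^2\,|\langle1^n|\rho|0^n\rangle|^2 .$$

The balanced Dicke state in the $x$ basis has quantum Fisher information $n(n+2)/2$. For this state the matrix element has modulus $2^{-n}\binom n{n/2}\le n^{-1/2}$, so $J_{\min}\le mn$. With a fixed number of observables, its worst-case information falls to the standard quantum limit or below.

*Conclusions.* Inference-based QS does not need known training parameters. Two observables and $4n+2$ unknown parameters identify a generic sensor, and a GHZ-like sensor calibrates itself with the shot scaling of Ref. [2]. In this task, entanglement reduces the cost from exponential to nearly linear in $n$.

Our guarantees require the degree $n$ to be known exactly. The constants are not optimized, and they deteriorate as the visibility falls. Theorem 3 is a local statement, and we do not know whether the global bound of Theorem 2 extends to every response with $\mu=\Omega(n)$. We have not tested the estimators numerically or on hardware.

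---

# Supplemental Material for "Inference-Based Quantum Sensing without Known Parameters"

Section I collects standard inequalities and shows that small trigonometric polynomials are physical responses. Section II proves Theorem 1. Sections III–V prove Theorem 2 and its two corollaries. Sections VI and VII prove Theorems 3 and 4.

## I. Framework

For a trigonometric polynomial $T$ of degree at most $L$, the inequalities of Bernstein and Szegő [15] state that

$$|T^{(j)}(t+iy)|\le L^je^{L|y|}\|T\|_\infty,\qquad\|\Lambda T\|_\infty\le L\|T\|_\infty ,$$

where $\Lambda e^{is\theta}=|s|e^{is\theta}$. The next lemma uses the standard covariant phase measurement.

**Lemma 1.** *Let $H=\sum_j\sigma_j^z$. There is a probe for which every $T\in\mathcal T_L$ with $L\le n$ and $\|T\|_\infty\le1-L/(n+1)$ is the response of an observable of norm at most $1$.*

*Proof.* Put $|e_x\rangle=\sum_{w=0}^ne^{iwx}|1^w0^{n-w}\rangle$, and take the probe $|e_0\rangle/\sqrt{n+1}$. The function $f=\sum_{j\ge0}(\Lambda/(n+1))^jT$ satisfies $|f|\le1$ by Szegő's inequality. The average of $|e_x\rangle\langle e_x|$ over $x$ is a projector, so

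$$O=\int_0^{2\pi}f(x)\,|e_x\rangle\langle e_x|\,\frac{dx}{2\pi}$$

has norm at most $1$. Its response is the Fejér mean $(1-\Lambda/(n+1))f=T$. ∎

In particular, the physical responses contain a neighborhood of $0$ in $\mathcal T_n^m$.

## II. Proof of Theorem 1

Lemma 2 below is a version of the recovery of evaluation points from a Reed–Solomon code [16]. To reach it from only $m$ observables, we adapt the stress argument of rigidity theory [17] and combine it with projective duality.

### A. Tangent spaces

Set $d=2n$ and $z=e^{i\theta}$. We allow $z_k\in\mathbb C^*$ and complex coefficients $\mathbf c_s$, and regard $\mathbf R$ as a Laurent polynomial in $z$. Gauge changes become $z\mapsto\lambda z^{\pm1}$. A proper algebraic subset meets the real parameters in a null set, so generic uniqueness over $\mathbb C$ is enough for the first claim.

Let $\mathcal P_j$ denote the polynomials of degree at most $j$, and let $\mathcal P^\circ\subset\mathcal P_d$ consist of those with no $z^n$ term. The vector $\mathbf g$ of Eq. (1) ranges over $(\mathcal P^\circ)^m$, and it determines $\mathbf R$ up to a constant. Define

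$$F(z,\mathbf R)=(R_a(z_k))_{k,a},\qquad \mathcal V_z=\{(z_k^{-n}p(z_k))_k:\ p\in\mathcal P_d\}.$$

**Lemma 2.** *If $K\ge2n+3$, the $z_k$ are distinct, and $\mathcal V_z=\mathcal V_{\tilde z}$, then $\tilde z_k=\lambda z_k^{\pm1}$, with the same $\lambda$ and sign for all $k$.*

*Proof.* Let $\chi(z)=(z^s)_{|s|\le n}$. There is an invertible matrix $A$ with $A\chi(z_k)=\chi(\tilde z_k)$ for all $k$. Exactly one rational normal curve passes through $d+3$ points of $\mathbb P^d$ in linear general position [18]. Hence $A$ preserves the curve parametrized by $\chi$, and it is induced by a Möbius map $l_1/l_2$ with $l_1,l_2\in\mathcal P_1$:

$$A\chi(z)=\lambda_0\,z^{-n}\big(l_1^{\,n+s}l_2^{\,n-s}\big)_{|s|\le n}.$$

The coordinate $s=0$ gives $\lambda_0(l_1l_2)^n=z^n$ at $K>2n$ points, and therefore identically. So $l_1/l_2=\lambda z^{\pm1}$. ∎

Write $K=d+2+e$ with $e\ge0$, and let the $z_k$ be distinct. Put

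$$w_k=\frac{z_k^n}{\prod_{j\ne k}(z_k-z_j)},\qquad F^*(z,\mathbf q)=(w_kq_a(z_k))_{k,a}\quad\text{for }\mathbf q\in\mathcal P_e^m .$$

All pairings below are bilinear. By Lagrange interpolation, $\mathcal V_z^\perp=\{(w_kq(z_k))_k:q\in\mathcal P_e\}$. We claim that

$$(\operatorname{im}dF_{(z,\mathbf R)})^\perp=\{F^*(z,\mathbf q):\ \mathbf q\cdot\mathbf g=0\},\tag{S1}$$

$$(\operatorname{im}dF^*_{(z,\mathbf q)})^\perp=\{F(z,\mathbf R):\ \mathbf q\cdot\mathbf g=0\}.\tag{S2}$$

A matrix annihilates all variations of $\mathbf R$ exactly when it has the form $F^*(z,\mathbf q)$. It also annihilates the variation of $z_k$ exactly when $(\mathbf q\cdot\mathbf g)(z_k)=0$. Since $\deg(\mathbf q\cdot\mathbf g)\le K-2$, this proves (S1).

Similarly, a matrix annihilates all variations of $\mathbf q$ exactly when it has the form $F(z,\mathbf R)$. Differentiating $\langle F,F^*\rangle=0$ gives $\langle F,\partial_{z_k}F^*\rangle=-\langle\partial_{z_k}F,F^*\rangle$, which proves (S2).

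Call $\mathbf g$ *full* if $\mathbf q\mapsto\mathbf q\cdot\mathbf g$ maps $\mathcal P_e^m$ onto $\mathcal P_{d+e}$. This is a Zariski open condition. For full $\mathbf g$, Eq. (S1) gives

$$\operatorname{rank}dF=mK-m(e+1)+(d+e+1)=m(d+1)+K-1.\tag{S3}$$

So if a full $\mathbf g$ exists, $F$ is generically finite on the slice $z_1=1$. By dimension, we then have the following property.

(∗) The fiber of $F$ through a generic point consists of finitely many orbits of the rotations $z\mapsto\lambda z$, and it avoids any prescribed proper, closed, rotation-invariant subset.

Also, for $m\ge2$ a generic $\mathbf R$ is birational onto its image. Indeed, suppose that $\mathbf c_{-n}$ is parallel to neither $\mathbf c_n$ nor $\mathbf c_{1-n}$. Then the point at infinity corresponding to $z=0$ has a single, unramified preimage.

It follows that almost-everywhere uniqueness for $K$ implies the same for $K+1$. This is also true within the physical responses. We therefore need only treat $K=K_*$ and $K=K_*-1$.

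### B. Sufficiency

Once the $z_k$ are identified, interpolation determines $\mathbf R$.

*Case $m\ge2n$.* Here $K=2n+3$. Generically $1,R_1,\dots,R_m$ span the Laurent polynomials of degree at most $n$. Any other solution then has $\mathcal V_z\subseteq\mathcal V_{\tilde z}$. Equality follows by dimension, and Lemma 2 applies.

*Case $m=2<2n$.* Here $K=4n+2$. For the first $4n+1$ points we have $e=d-1$, and $\mathbf g=(1,z^d)$ is full. By (∗), these points leave finitely many solutions up to rotation, all birational and with poles at $0$ and $\infty$. A solution with the same image curve as $\mathbf R$ differs from it by a Möbius map preserving $\{0,\infty\}$, which is a gauge change. Every other solution meets the image of $\mathbf R$ in finitely many points, so a generic last parameter excludes it.

*Case $3\le m<2n$.* Here $e=\lfloor d/(m-1)\rfloor\ge1$. We first exhibit $\mathbf g$ and $\mathbf q$ with $\mathbf q\cdot\mathbf g=0$ such that:

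1. $\mathbf g$ is full;
2. the map $\mathbf p\mapsto\mathbf q\cdot\mathbf p$ sends $(\mathcal P^\circ)^m$ onto $\mathcal P_{d+e}$;
3. the components of the vectors in the kernel of this map span $\mathcal P^\circ$.

For $m=3$ we have $e=n\ge2$. Take

$$\mathbf g=(1,\ z+z^{n+1},\ z^{2n}),\qquad\mathbf q=(z,\ z^n-1,\ -z).$$

Multiples of $g_1$ and $g_3$ give the exponents in $[0,n]\cup[2n,3n]$, and $z^jg_2$ for $0\le j\le n-2$ gives the rest. This proves 1. The space $z\mathcal P^\circ$ gives the exponents in $[1,2n+1]$ other than $n+1$, and $z^j(z^n-1)$ for $j\in\{0,1,n+2,\dots,2n\}$ gives the rest. This proves 2. The kernel contains every $(p,0,p)$, which proves 3.

For $m\ge4$ we have $e<n$. Take $g_a=z^{j_a}$, with exponents $0=j_1<j_2=e\le j_3\le\dots\le j_m=d$ that avoid $n$ and have gaps at most $e+1$. Such exponents exist, because $(m-1)(e+1)\ge d+1$:

- If $n\not\equiv-1\pmod{e+1}$, use $j_a=\min\{d,(a-1)(e+1)-1\}$ for $a\ge3$.
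- Otherwise $e+1$ does not divide $d+1$, so $(m-1)(e+1)\ge d+2$. Use $j_a=\min\{d,(a-1)(e+1)-2\}$ for $a\ge3$.

Take $\mathbf q=(z^e,-1,0,\dots,0)$. The bound on the gaps gives 1. The identity $\mathcal P^\circ+z^e\mathcal P^\circ=\mathcal P_{d+e}$ gives 2. The third component of a kernel vector is unconstrained, which gives 3.

Now let $X$ and $X^*$ be the closures of the images of $F$ and $F^*$. There is a dense open set $\mathcal Q$ of pairs $(z,\mathbf q)$ on which 2 and 3 hold and $F^*$ is a submersion into the smooth locus of $X^*$.

The triples $(z,\mathbf R,\mathbf q)$ with distinct $z_k$, full $\mathbf g$ and $\mathbf q\cdot\mathbf g=0$ form a vector bundle over a dense open set of pairs $(z,\mathbf R)$. This bundle is irreducible. By 2 and the implicit function theorem at our example, its projection to $(z,\mathbf q)$ is dominant. Hence there is a dense open set $\mathcal U$ of pairs $(z,\mathbf R)$ on which the fiber of the bundle meets $\mathcal Q$ and $F$ is a submersion into the smooth locus of $X$. Both $\mathcal Q$ and $\mathcal U$ can be taken rotation invariant.

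By (∗), two solutions $(z,\mathbf R)$ and $(\tilde z,\widetilde{\mathbf R})$ for the same generic data $y$ both lie in $\mathcal U$. By (S1), $F^*$ identifies the bundle fiber over each of them with the same linear space $(T_yX)^\perp$. A generic element $\omega$ of this space therefore has two representations,

$$\omega=F^*(z,\mathbf q)=F^*(\tilde z,\tilde{\mathbf q}),\qquad (z,\mathbf q),\ (\tilde z,\tilde{\mathbf q})\in\mathcal Q .$$

By (S2) and 3, the columns of the matrices in $(T_\omega X^*)^\perp$ span $\mathcal V_z$, since the constant term of $\mathbf R$ is unconstrained in (S2). For the same reason they span $\mathcal V_{\tilde z}$. Lemma 2 finishes this case.

### C. Necessity

We return to real parameters and take $\mathbf R$ in the open set of physical responses given by Lemma 1. There are $m(d+1)+K$ unknowns and $mK$ data. If the first number exceeds the second by at least $2$, the constant rank theorem gives a fiber of dimension at least $2$ through almost every point. Gauge orbits have dimension $1$, so uniqueness fails. This covers $m=1$.

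Let $m\ge2$ and $K=K_*-1$. If $K=2n+2$, then $\mathcal V_z$ is a hyperplane containing $(1,\dots,1)$. Such hyperplanes depend on $2n$ parameters. So the map $(\theta_k)\mapsto\mathcal V_z$ has fibers of dimension at least $2$ almost everywhere, and uniqueness again fails.

Otherwise $K=d+1+r$, with $r=\lfloor d/(m-1)\rfloor\ge2$ and $n\ge2$. The unknowns exceed the data by $d+1-(m-1)r$, so only the case $d=(m-1)r$ remains. Here $e=r-1$. We construct a real curve that has a double point and a full $\mathbf g$.

Choose $1\le j\le r-1$ with $j\not\equiv n\pmod r$, and set

$$g_1=z^d-1,\qquad g_a=z^{j+(a-2)r}\quad(2\le a\le m).$$

The multiples of $g_2,\dots,g_m$ by $\mathcal P_{r-1}$ cover every exponent modulo $d$, so $\mathbf g$ is full. No such $j$ exists when $r=2$ and $n$ is odd. In that case take $j=1$ and replace the component $z^n$ by $z^{n-1}+z^{n+1}$. Its two multiples supply the missing exponents $n+1$ and $n$.

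In both cases a corresponding Laurent polynomial $\mathbf R$ has $\mathbf c_n=\mathbf c_{-n}$. Consider

$$\mathbf R_\zeta(z)=\mathbf R(z)-\frac{\mathbf R(\zeta)-\mathbf R(1/\zeta)}{\zeta^n-\zeta^{-n}}\,z^n .$$

It takes equal values at $\zeta$ and $1/\zeta$, depends rationally on $\zeta$, and tends to $\mathbf R$ as $\zeta\to\infty$. Its $\mathbf g$ is therefore full for all but finitely many $\zeta$. Fix such a $\zeta=e^{i\varphi}$ with $0<\varphi<\pi$.

The linear space of curves with equal values at $\theta=\pm\varphi$ is the complexification of its real points. So it contains a real curve with full $\mathbf g$, which we rescale to lie in the open set of physical responses.

Choose distinct $\theta_1=0,\theta_2,\dots,\theta_{K-1}$, all different from $\pm\varphi$. The choices $\theta_K=\varphi$ and $\theta_K=-\varphi$ give the same data and are not gauge equivalent. By (S3), the restriction of $F$ to $\theta_1=0$ is a local diffeomorphism at both. All nearby data thus have two inequivalent physical explanations. ∎

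## III. Proof of Theorem 2

We compare two conformal maps by composing one with the inverse of the other, as in the work of Marchenko and Warschawski on nearly circular regions [19]. The minimum-phase property used below also underlies the Kramers–Kronig receiver [20]. The additional ingredient is the derivative bound (S7), which lets us pass from $O(n)$ points to the whole curve with constants independent of $n$.

In Sections III–V, $C$ denotes constants that depend only on $\kappa$, and $c$ is chosen last, sufficiently small.

### A. The unwound response

Write $Z(\zeta)=e^{in\zeta}p(e^{-i\zeta})$, where $p$ is a polynomial. The winding number of $Z$ is $n$ minus the number of zeros of $p$ in the unit disk. So $p$ has no zeros there, and

$$W(\zeta)=\frac{\log Z(\zeta)}{in}=\zeta+\frac{\log p(e^{-i\zeta})}{in}$$

is holomorphic for $\operatorname{Im}\zeta\le0$. Regularity says that $\operatorname{Re}W'\ge\kappa$ on $\mathbb R$. By the minimum principle in the variable $e^{-i\zeta}$, the same holds in the lower half-plane.

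By Bernstein's inequality, there is $b=b(\kappa)>0$ such that on the strip $|\operatorname{Im}\zeta|\le b/n$,

$$|Z|\ge\kappa/2,\quad|Z'|\le Cn,\quad|W'|\le C,\quad|W''|\le Cn,\quad\operatorname{Re}W'\ge\kappa/2 .$$

On the convex set $\Omega=\{\operatorname{Im}\zeta<b/n\}$, integration along segments gives

$$\tfrac\kappa2|\zeta-\zeta'|\le|W(\zeta)-W(\zeta')|\le C|\zeta-\zeta'| .\tag{S4}$$

Thus $W$ is injective on $\Omega$. By Rouché's theorem, $W(\Omega)$ contains every point at distance less than $\kappa b/(2n)$ from $W(\mathbb R)$.

**Lemma 3.** *Let $\widetilde W(\zeta)=\zeta+f(e^{-i\zeta})$, with $f$ continuous on the closed unit disk and holomorphic inside. Suppose that $\widetilde W(\mathbb R)\subset W(\Omega)$. Then*

$$G(\zeta)=W^{-1}(\widetilde W(\zeta))-\zeta=u+iv$$

*is defined for $\operatorname{Im}\zeta\le0$, and as a function of $e^{-i\zeta}$ it is continuous on the closed disk and holomorphic inside. Put $V=\max_{\mathbb R}|v|$ and $\tau=u(-i\infty)$. For $t_0\in\mathbb R$ and $0<y\le1$, let $u_0=u(t_0-iy)$, and let $\mathbb E$ denote the Poisson average over the boundary seen from $t_0-iy$. Then*

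$$\mathbb E|G-u_0|\le\sqrt2\,V,\qquad|u_0-\tau|\le CV\log(2/y).\tag{S5}$$

*Moreover, each of the intervals $[t_0-y,t_0]$ and $[t_0,t_0+y]$ contains a point where $|G-u_0|\le CV$.*

*Proof.* In the variable $w=e^{-i\zeta}$, the function $e^{-iW}=w\,p(w)^{-1/n}$ is univalent on $|w|<e^{b/n}$. Its image $U$ is therefore simply connected. The function $e^{-i\widetilde W}=we^{-if(w)}$ maps the unit circle into $U$, so its boundary curve has winding number zero about every point outside $U$. By the argument principle it maps the closed disk into $U$. Hence $G$ is defined. It is periodic and bounded, so its singularity at $w=0$ is removable.

Let $G_0=G(t_0-iy)=u_0+iv_0$. The mean value property gives $\mathbb E(G-G_0)^2=0$, and so

$$\mathbb E(u-u_0)^2=\mathbb E(v-v_0)^2\le V^2 .$$

This proves the first bound. The second holds because $u-\tau$ is, up to sign, the conjugate Poisson integral of $v$. At radius $r=e^{-y}$ that kernel has $L^1$ norm $\frac2\pi\log\frac{1+r}{1-r}$.

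Finally, the density of $\mathbb E$ is at least a constant times $y/(y^2+(t-t_0)^2)$ for $|t-t_0|\le\pi$. The mass of each of the two intervals is thus bounded below, and the last claim follows from the first bound. ∎

### B. From the data to the whole curve

*Step 1: a coarse comparison.* Interpolate both sweeps linearly, obtaining $\theta(x)$ and $\widetilde\theta(x)$ for $1\le x\le K$. Both polynomials are $2n$-Lipschitz, so

$$|Z(\theta(x))-\widetilde Z(\widetilde\theta(x))|\le\varepsilon+2n\Delta\le3c .$$

The path $\widetilde\theta(x)$ covers a period, so $|\widetilde Z|\ge\kappa/2$ on $\mathbb R$. The ratio $\widetilde Z(\widetilde\theta(x))/Z(\theta(x))$ stays close to $1$. If both sweeps are closed, the two winding numbers therefore agree. Under either hypothesis, then, $\widetilde Z$ winds $n$ times.

Consequently $\widetilde W=(in)^{-1}\log\widetilde Z$ has the form required in Lemma 3. Choose its branch so that $in[\widetilde W(\widetilde\theta(x))-W(\theta(x))]$ is the principal logarithm of the ratio. Then $|\widetilde W(\widetilde\theta(x))-W(\theta(x))|$ is at most $Cc/n$ for all $x$, and at most $C\varepsilon/n$ for integer $x$. So Lemma 3 applies, and (S4) gives

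$$\widetilde Z(t)=Z(t+G(t)),\qquad V\le\frac{Cc}n\le\frac bn,\qquad|\widetilde\theta_k+G(\widetilde\theta_k)-\theta_k|\le\frac{C\varepsilon}n .\tag{S6}$$

*Step 2: a derivative bound.* Fix $t_0\in\mathbb R$ and take $y=1/n$ in Lemma 3. We show that

$$|G(t_0)-u_0|\le CV,\qquad|G'(t_0)|\le CnV .\tag{S7}$$

The function $D(t)=\widetilde Z(t)-Z(t+u_0)$ is a trigonometric polynomial of degree at most $n$. By (S6), $|D|\le Cn|G-u_0|$ on $\mathbb R$. Hence $\mathbb E|D|\le CnV$ by (S5).

Now $D$ equals its convolution with the de la Vallée Poussin kernel $\mathcal K$, whose Fourier coefficients are $1$ on $[-n,n]$ and fall linearly to $0$ at $\pm2n$. Summing by parts twice gives

$$|\mathcal K(t)|+\frac{|\mathcal K'(t)|}n\le\frac{Cn}{1+n^2t^2}\qquad(|t|\le\pi).$$

Comparing with the Poisson density, we obtain, for $t\in I=[t_0,t_0+1/n]$,

$$|D(t)|+\frac{|D'(t)|}n\le C\,\mathbb E|D|\le CnV .$$

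Set

$$B(t)=\widetilde W(t)-W(t+u_0)=W(t+G(t))-W(t+u_0).$$

The first expression shows that $|B'|\le C(|D|+|D'|/n)\le CnV$ on $I$. The second, with (S4), shows that $|B|$ is comparable to $|G-u_0|$. By Lemma 3, $|B|\le CV$ somewhere in $I$. Therefore $|B(t_0)|\le CV$, which gives the first part of (S7). The second part follows from

$$W'(t+G)\,G'=B'-\big[W'(t+G)-W'(t+u_0)\big],$$

because $|W'|\ge\kappa/2$ and $|W''|\le Cn$ on the strip.

*Step 3: conclusion.* By (S6), $|v(\widetilde\theta_k)|\le C\varepsilon/n$. Every real point is within $\Delta$ of some $\widetilde\theta_k$ modulo $2\pi$, so (S7) gives

$$V\le C\varepsilon/n+Cn\Delta\,V .$$

For small $c$ we have $Cn\Delta\le1/2$, and hence $V\le C\varepsilon/n$. Equations (S5) and (S7) now give $|G-\tau|\le C\varepsilon\log(2n)/n$ on $\mathbb R$. Both claims follow from (S6) and the bound $|Z'|\le Cn$ on the strip. ∎

## IV. Proof of Corollary 1

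By Hoeffding's inequality, each of the $2K$ empirical means deviates by more than $x$ with probability at most $2e^{-Nx^2/2}$. Take $x=\varepsilon_N/\sqrt2$. With probability at least $1-\alpha$, we then have $|Y_k-Z(\theta_k)|\le\varepsilon_N$ for all $k$.

On this event the true response and parameters form a fit. Every fit satisfies the hypotheses of Theorem 2 with $\varepsilon=2\varepsilon_N$, and the stated bound on $N$ gives the result. ∎

## V. Proof of Corollary 2

Since $\varepsilon$ and $n\Delta$ are small, the unwrapping is correct, and $|A_k-W(\theta_k)|\le C\varepsilon/n$ for a suitable branch of $W$.

The curve $W(\mathbb R)$ is the graph of a periodic function $\gamma$ with $|\gamma'|\le C$ and $|\gamma''|\le Cn$. The vertices of the polygon lie within vertical distance $C\varepsilon/n$ of this graph, and their horizontal gaps are at most $C(\Delta+\varepsilon/n)$. So the whole polygon lies within vertical distance $Cy$ of the graph, where $y=\varepsilon'/n$.

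In the variable $e^{-i\zeta}$, the polygon bounds a Jordan domain containing $0$. The Riemann mapping theorem and Carathéodory's theorem provide $\widehat W$, with the form required in Lemma 3, and $\operatorname{Re}\widehat W$ is nondecreasing on $\mathbb R$. Let $G$ be the function that Lemma 3 associates with $\widehat W$.

Define a nondecreasing real function $\phi$ by $\operatorname{Re}W(\phi(t))=\operatorname{Re}\widehat W(t)$. By (S4),

$$|t+G(t)-\phi(t)|\le Cy,\qquad|\widehat\theta_k+G(\widehat\theta_k)-\theta_k|\le Cy .$$

In particular $V\le Cy$. For any $t_0$, Lemma 3 gives points $t_-\le t_0\le t_+$, within $y$ of $t_0$, at which $|G-u_0|\le Cy$. Since $\phi(t_-)\le\phi(t_0)\le\phi(t_+)$, it follows that $|G(t_0)-u_0|\le Cy$. By (S5), $|G-\tau|\le Cy\log(2/y)$ on $\mathbb R$, which proves the claim. ∎

## VI. Proof of Theorem 3

After a shift we may assume that the $z_k=e^{i\theta_k}$ are the $K$th roots of unity. Let $\|\cdot\|_K$ be the root mean square over these points, and $\|\cdot\|_2$ the root mean square over the circle. The two agree on trigonometric polynomials of degree at most $2n$. Since $\mathbf R'\in\mathcal T_n^m$, adding a constant to $u$ does not change $J(u)$.

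### A. Upper bounds

For $|w|<1$ let $f(z)=1/(z-w)$. On the circle,

$$f\,\mathbf R'=z^{-n}\,\frac{\mathbf g(z)-\mathbf g(w)}{z-w}+z^{-n}f\,\mathbf g(w).$$

The first term is a trigonometric polynomial of degree at most $n$. Taking real and imaginary parts gives

$$J(\operatorname{Re}f)+J(\operatorname{Im}f)\le|\mathbf g(w)|^2\sum_k|f(z_k)|^2 .$$

On the nodes, $f=(1-w^K)^{-1}\sum_{j=1}^Kw^{j-1}z^{-j}$. Its mean is the term $j=K$, which has the smallest coefficient. Subtracting the mean therefore leaves at least a fraction $(K-1)/K$ of $\sum_k|f(z_k)|^2$, and all of it when $w=0$. Thus

$$J_{\min}\le\tfrac K{K-1}\mu^2,\qquad J_{\min}\le|\mathbf g(0)|^2=n^2|\mathbf c_n|^2 .$$

The last inequality in (2) follows from Parseval's identity.

For $\mathbf R=\nu(\cos n\theta,\sin n\theta)$, identify $\mathbb R^2$ with $\mathbb C$. Then $u\mathbf R'=i\nu ne^{in\theta}u$, and $\mathbf D$ can cancel exactly the discrete Fourier modes $-2n,\dots,0$ of $u$. The modes $1,\dots,2n$ are distinct from these. Because $u$ is real, they carry the same energy as the modes $-2n,\dots,-1$. So $J(u)\ge\frac12\nu^2n^2|u|^2$ whenever $u$ has mean zero, which gives equality in (2).

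### B. Lower bound

We use the corona theorem with a dimension-free bound [21]. If $\mathbf g_0$ is a $\mathbb C^m$-valued holomorphic function on the disk with $0<\lambda\le|\mathbf g_0|\le1$, then there is a holomorphic $\mathbf f_0$ with $\mathbf f_0\cdot\mathbf g_0=1$ and $|\mathbf f_0|\le C\lambda^{-2}\log(2/\lambda)$, where $C$ is absolute.

We may assume that $\lambda=\mu/M>0$. We then obtain a holomorphic $\mathbf f$ with $\mathbf f\cdot\mathbf g=1$ and $|\mathbf f|\le C/(M\lambda^3)$.

Fix $u$ with mean zero and $\mathbf D\in\mathcal T_n^m$, and put $\mathbf E_k=u_k\mathbf R'(\theta_k)+\mathbf D(\theta_k)$. The matrix

$$Q=\mathbf D\,\mathbf R'^{\,T}-\mathbf R'\,\mathbf D^T$$

has degree at most $2n$. At the nodes it is unchanged if $\mathbf D$ is replaced by $\mathbf E$. In the Hilbert–Schmidt norm, therefore, $\|Q\|_2=\|Q\|_K\le2M\|\mathbf E\|_K$.

The function $\phi=z^n\,\mathbf f\cdot\mathbf D$ is bounded and holomorphic in the disk. Almost everywhere on the circle, $\mathbf D-\phi\mathbf R'=z^nQ\mathbf f$. Hence

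$$\|\mathbf D-\phi\mathbf R'\|_2\le\sigma:=C\lambda^{-3}\|\mathbf E\|_K .$$

On the circle $\mathbf D$ and $\mathbf R'$ are real, and $|\mathbf R'|\ge\mu$. Taking imaginary parts gives $\|\operatorname{Im}\phi\|_2\le\sigma/\mu$. Since $\phi$ is holomorphic, $\|\phi-\tau\|_2\le\sqrt2\,\sigma/\mu$ with $\tau=\operatorname{Re}\phi(0)$. So

$$\|\mathbf D-\tau\mathbf R'\|_K=\|\mathbf D-\tau\mathbf R'\|_2\le3\sigma/\lambda .$$

Finally, $(u_k+\tau)\mathbf R'=\mathbf E_k-(\mathbf D-\tau\mathbf R')$ at the nodes, so

$$\mu\|u\|_K\le\mu\|u+\tau\|_K\le\|\mathbf E\|_K+3\sigma/\lambda\le C\lambda^{-4}\|\mathbf E\|_K .$$

Squaring and minimizing over $\mathbf D$ proves the lower bound. ∎

## VII. Proof of Theorem 4

We first prove an exponential analogue of the known bound on the Fisher information at entanglement depth $\ell$ [22]. Let $\psi$ be a pure product over blocks of sizes $\ell_b\le\ell$. Since $\|\mathcal D^\dagger(O_a)\|_\infty\le1$, the Cauchy–Schwarz inequality gives

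$$|R_a(\theta+iy)|\le\big(\langle e^{yH}\rangle_\psi\,\langle e^{-yH}\rangle_\psi\big)^{1/2}.$$

In the state $\psi$, the observable $H$ is a sum of independent variables with values in $[-\ell_b,\ell_b]$. We apply Hoeffding's lemma to both factors. The means cancel, and

$$|R_a(\theta+iy)|\le e^{y^2\sum_b\ell_b^2/2}\le e^{n\ell y^2/2}.$$

By convexity, the same bound holds for mixtures.

Put $S_a(t)=R_a(t+\frac12\sin t)$ and $y=\eta/(8\ell)\le1$. On $|\operatorname{Im}t|\le y$ we have $|\operatorname{Im}(t+\frac12\sin t)|\le2y$. Shifting the contour of integration bounds the $s$th Fourier coefficient of $S_a$ by $e^{2n\ell y^2-|s|y}$. Let $\widetilde R_a$ be the Fourier truncation of $S_a$ at degree $L=\lfloor\eta n/2\rfloor$. Then

$$\|\widetilde R_a-S_a\|_\infty\le\frac{2e^{2n\ell y^2-(L+1)y}}{1-e^{-y}}\le\frac4y\,e^{2n\ell y^2-\eta ny/2}=\beta .$$

Consequently $\|\widetilde R_a\|_\infty\le1-\eta/2\le1-L/(n+1)$. By Lemma 1, the $\widetilde R_a$ are the responses of a single $n$-qubit sensor. This proves the first claim.

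Given a closed $\Delta$-sweep $(\theta_k)$, define $t_k$ by $\theta_k=t_k+\frac12\sin t_k$. Then $(t_k)$ is a closed $2\Delta$-sweep. It contains points $t_j$ and $t_k$ within $\Delta$ of $\pi/2$ and $-\pi/2$, respectively, modulo $2\pi$. For these points, $|\theta_j-\theta_k|$ and $|t_j-t_k|$ differ by at least $\cos\Delta>1/2$.

Compare the original sensor on $(\theta_k)$ with the new sensor on $(t_k)$. A report that succeeds in the first experiment fails in the second. Soundness therefore allows such reports probability at most $1/3$ in the second. If they have probability at least $2/3$ in the first, the two measurement records differ by at least $1/3$ in total variation.

For every setting and observable, the outcome distributions of a single shot differ by at most $\beta/2$. Coupling the shots one at a time shows that, even with adaptive choices, at least $2/(3\beta)$ shots are required. ∎
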